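# A short proof of the cμ rule for multiclass fluid queues with speed scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of draining a single-link multiclass fluid queue at minimum holding and energy cost. The arrival rates are constant and positive, and the holding costs are linear with distinct positive indices $c_i\mu_i$. Brun, Ben Cheikh and Prabhu used the maximum principle with state constraints to show that an optimal policy follows the $c\mu$ rule and keeps every emptied class empty. We prove this theorem by sorting the speeds of a policy in decreasing order. The argument is elementary, includes the capacity constraint, and applies to any non-negative Borel power function. For the power function $\kappa s^\gamma$ with $\gamma>1$, a separate argument shows that the optimal policy exists and is unique, and gives its speed.

## I. INTRODUCTION

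A server that can change its speed trades delay against energy. When it is shared by several classes, it must decide both how fast to run and which class to serve. The question studied here is how these decisions interact when a congested fluid queue has to be emptied.

At a fixed speed, it is optimal to give priority to the non-empty class with the largest $c_i\mu_i$. This is known for stochastic queues [6] and for fluid queues [1], [2], [7]. Priority rules are also optimal when the speed varies exogenously [10], [13].

For a controlled speed, Brun, Ben Cheikh and Prabhu [4, Theorem III.1] obtained a more precise statement. At all times the best non-empty class is served at a positive rate, the other non-empty classes wait, and each empty class receives exactly its arrival rate. Their proof uses the maximum principle with pure state constraints, an intermediate result excluding simultaneous service, and a backward induction on the classes. It assumes that the adjoint variables do not jump, and it sets aside the capacity constraint. We know of no other proof. (A later version [5] announces the same result. We have seen only its abstract, and our comparisons refer to [4].)

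The results for exogenous speeds do not yield this theorem. They leave open the possibility that the server slows down so much that an emptied class fills up again. One must show that an optimal speed never does this.

### A. Contributions and organization of the paper

Our observation is that running the same speeds in decreasing order uses the same energy and does the work earlier. Moreover, a non-increasing speed that empties the queue must exceed the total load as long as fluid remains. The $c\mu$ policy at this speed then minimizes all the partial workloads simultaneously, and the theorem follows. No adjoint variable, induction or regularity of the control is needed.

The ingredients are classical. Comparing the workloads of the $k$ best classes is the usual sample-path approach to priority rules (see, e.g., [13]), and the rearrangement inequality is that of Hardy and Littlewood [9]. What we contribute is their combination in this free-horizon problem.

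Section II describes the model. Section III-A contains the complete proof of the theorem of [4]. Section III-B, which that proof does not use, establishes existence and uniqueness and computes the speed. Section IV concludes.

## II. MODEL DESCRIPTION

### A. Fluid model

We study problem (OPT-R) of [4]. Work of class $i\in\{1,\dots,N\}$ arrives at rate $\rho_i>0$ and costs $\tilde c_i=c_i\mu_i$ per unit of work and of time. As in [4], the classes are numbered so that
$$\tilde c_1>\tilde c_2>\dots>\tilde c_N>0 .$$
The link has capacity $C\in(\rho,\infty]$, where $\rho=\sum_i\rho_i$. The initial workload $\mathbf y(0)\in\mathbb R_+^N$ is non-zero, but some of its components may vanish.

A *policy* is an integrable function $\mathbf u:[0,T]\to\mathbb R_+^N$, with $T<\infty$, such that:

- its *speed* $s=\sum_i u_i$ is at most $C$;
- the workloads $y_i(t)=y_i(0)+\rho_it-\int_0^tu_i$ are non-negative;
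- its *horizon* $T$ is the first time at which $\mathbf y=\mathbf 0$.

Policies that agree almost everywhere are identified. A policy is *optimal* if it minimizes
$$J(\mathbf u)=\int_0^T\Big(\sum_i\tilde c_i\,y_i(t)+\varphi(s(t))\Big)\,dt .$$
In [4] the power function is $\varphi(s)=\kappa s^\gamma$ with $\kappa>0$ and $\gamma>1$. Until Section III-B, $\varphi:\mathbb R_+\to\mathbb R_+$ can be any Borel function.

### B. Partial workloads

Define
$$Y_k=y_1+\dots+y_k,\qquad r_k=\rho_1+\dots+\rho_k,\qquad d_k=\tilde c_k-\tilde c_{k+1}>0,$$
with $Y_0=r_0=\tilde c_{N+1}=0$. Summation by parts gives
$$J(\mathbf u)=\sum_{k=1}^N d_k\int_0^TY_k\,dt+\int_0^T\varphi(s)\,dt. \tag{1}$$
For a speed profile $v\ge0$, put
$$z_k^v(t)=Y_k(0)+r_kt-\int_0^tv .$$
Classes $1,\dots,k$ together receive at most the whole speed, and their workload is non-negative. Writing $a^+=\max(a,0)$, every policy therefore satisfies
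$$Y_k\ge (z_k^s)^+\quad\text{for all }k,\qquad Y_N=z_N^s. \tag{2}$$

## III. THE SINGLE LINK CASE

### A. Optimality of the cμ rule

Let $\mathcal P(t)=\{i:y_i(t)>0\}$.

**Theorem III.1.** *In the model of Section II, every optimal policy, after modification on a null set, satisfies the following at every $t\in(0,T)$:*

1. *$u_i(t)>0$ if and only if $y_i(t)=0$ or $i=\arg\max\{\tilde c_j:j\in\mathcal P(t)\}$;*
2. *if $y_i(t)=0$, then $u_i(t)=\rho_i$.*

*Moreover, its speed is non-increasing and greater than $\rho$.*

Statements 1 and 2 form Theorem III.1 of [4]. The modification on a null set is unavoidable, since it changes neither the trajectory nor the cost.

We first check that the $c\mu$ policy attains the bounds (2) whenever the speed exceeds the load.

**Proposition III.1.** *Let $v:(0,\hat T)\to(\rho,C]$ be integrable, with $z_N^v(\hat T)=0$. Set $k(t)=\min\{j:z_j^v(t)>0\}$ and*
$$\hat u_i(t)=\begin{cases}\rho_i&\text{if } i<k(t),\\ v(t)-r_{i-1}&\text{if } i=k(t),\\ 0&\text{if } i>k(t).\end{cases} \tag{3}$$
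*Then $\hat{\mathbf u}$ is a policy with speed $v$ and horizon $\hat T$. It satisfies statements 1 and 2 on $(0,\hat T)$, and $\hat Y_j=(z_j^v)^+$ for all $j$.*

*Proof:* Write $z_j=z_j^v$. Since $v>\rho\ge r_j$, each $z_j$ is strictly decreasing. In particular $z_N>0$ before $\hat T$, so $k(t)$ is well defined. Also, $\hat u_i(t)>0$ exactly when $i\le k(t)$. For $t>0$ we have
$$z_j(t)-z_{j-1}(t)=y_j(0)+\rho_jt>0, \tag{4}$$
so $z_j(t)>0$ exactly when $j\ge k(t)$.

Hence $\hat u_1+\dots+\hat u_j$ equals $v$ while $z_j>0$, and equals $r_j$ afterwards. Integrating gives $\hat Y_j=z_j^+$. By (4), $\hat y_j=z_j^+-z_{j-1}^+$ is zero for $j<k(t)$ and positive for $j\ge k(t)$, and all the $\hat y_j$ vanish at $\hat T$. Thus $\hat{\mathbf u}$ is a policy with $\mathcal P(t)=\{k(t),\dots,N\}$, and statements 1 and 2 can be read from (3). ∎

*Proof of Theorem III.1:* Let $\mathbf u$ be optimal, with speed $s$ and horizon $T$. Its cost is finite, because (3) with a constant speed has finite cost.

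Let $v$ be the decreasing rearrangement of $s$. This is the non-increasing function on $(0,T)$ defined by $v(t)=\inf\{a\ge0:\ell(a)\le t\}$, where $\ell(a)$ is the Lebesgue measure of $\{s>a\}$. It has the same distribution as $s$, so $v\le C$ and
$$\int_0^Tv=\int_0^Ts,\qquad \int_0^T\varphi(v)=\int_0^T\varphi(s),\qquad \int_0^ts\le\int_0^\infty\min\{t,\ell(a)\}\,da=\int_0^tv .$$
Together with (2), this gives
$$Y_k\ge(z_k^v)^+\ \text{ on }[0,T],\qquad z_N^v(T)=0. \tag{5}$$

Let $\hat T\le T$ be the first zero of $z_N^v$. Then $v>\rho$ on $(0,\hat T)$. Indeed, if $v(t)\le\rho$ for some $t<\hat T$, then $z_N^v$ is non-decreasing on $[t,T]$, which contradicts $z_N^v(t)>0=z_N^v(T)$.

Proposition III.1 now provides a policy $\hat{\mathbf u}$ with speed $v$ and horizon $\hat T$. Its energy $\int_0^{\hat T}\varphi(v)$ is at most that of $\mathbf u$, and $\hat Y_k\le Y_k$ by (5). Optimality and (1) yield
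$$0\ \ge\ J(\mathbf u)-J(\hat{\mathbf u})\ \ge\ \sum_k d_k\int_0^{\hat T}(Y_k-\hat Y_k)\,dt .$$
The integrands are continuous and non-negative, and each $d_k$ is positive. Hence $\mathbf y=\hat{\mathbf y}$ on $[0,\hat T]$. It follows that $T=\hat T$ and $\mathbf u=\hat{\mathbf u}$ almost everywhere. ∎

**Remark 1.** If some of the $\tilde c_i$ coincide, the same proof gives $Y_k=\hat Y_k$ for every $k$ with $d_k>0$. The theorem then holds once classes of equal index are regarded as one class.

### B. Optimal speed

From now on $\varphi(s)=\kappa s^\gamma$, with $\kappa>0$ and $\gamma>1$. Theorem III.1 describes any optimal policy. We now show that there is exactly one, and compute it.

For $\theta>0$, let $m(\theta)$ be the minimum of $\varphi(a)-\theta(a-\rho)$ over $0\le a\le C$. The unique minimizer is
$$\sigma(\theta)=\min\Big\{C,\ \big(\theta/(\kappa\gamma)\big)^{1/(\gamma-1)}\Big\}.$$
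Define also
$$s_*=\min\Big\{C,\ \frac{\gamma\rho}{\gamma-1}\Big\},\qquad \theta_*=\frac{\varphi(s_*)}{s_*-\rho}.$$
Differentiation shows that $s_*$ minimizes $\varphi(a)/(a-\rho)$ over $\rho<a\le C$. It is the analogue, with arrivals, of the critical speed of [11]. Thus $\varphi(a)\ge\theta_*(a-\rho)$ for $0\le a\le C$, with equality at $s_*$. Consequently
$$m(\theta_*)=0,\qquad \sigma(\theta_*)=s_*,\qquad\text{and}\qquad m(\theta)<0,\quad \sigma(\theta)\ge s_*>\rho\quad\text{for }\theta>\theta_*. \tag{6}$$

**Theorem III.2.** *Let $\varphi(s)=\kappa s^\gamma$. There is a unique $(T_1,\dots,T_N)\in\mathbb R_+^N$ such that the functions*
$$\theta(t)=\theta_*+\sum_kd_k(T_k-t)^+,\qquad v(t)=\sigma(\theta(t))$$
*satisfy*
$$\int_0^{T_k}v(t)\,dt=Y_k(0)+r_kT_k,\qquad k=1,\dots,N. \tag{7}$$
*The policy (3) with speed $v$ and horizon $T_N$ is the unique optimal policy, and $T_k$ is the first zero of its partial workload $\hat Y_k$.*

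The function $\theta$ plays the role of the adjoint variable of [4]. We use it in a standard Lagrangian sufficiency argument. We also need the Poincaré–Miranda theorem [12]: a continuous map $F:[0,M]^N\to\mathbb R^N$ has a zero if each $F_k$ is non-negative on the face $x_k=0$ and non-positive on the face $x_k=M$.

*Proof:* Equations (7) say that $z_k^v(T_k)=0$. The quantity $z_k^v(T_k)$ is continuous in $(T_1,\dots,T_N)$ and is non-negative when $T_k=0$. Since $v\ge s_*$, it is non-positive when $T_k=M:=Y_N(0)/(s_*-\rho)$. Hence (7) has a solution.

Fix any solution. The $z_k^v$ are strictly decreasing, so (4) gives $T_1\le\dots\le T_N$, and $T_N>0$ because $Y_N(0)>0$. Thus $\theta>\theta_*$ before $T_N$ and $\theta=\theta_*$ afterwards. Let $\hat{\mathbf u}$ be the policy of Proposition III.1 with speed $v$ and horizon $T_N$, and let $\mathbf u$ be any policy of finite cost, with horizon $T$.

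Extend each policy beyond its horizon with rates $\rho_i$, zero workload and zero power. The costs are unchanged and (2) remains valid. Denote the extended speeds by $s,\hat s$ and the extended powers by $p,\hat p$. For almost all $t>0$,
$$p-\theta\,(s-\rho)\ \ge\ m(\theta)\ =\ \hat p-\theta\,(\hat s-\rho). \tag{8}$$
Before the respective horizons, these two relations follow from the definitions of $m$ and $v$. After them, the corresponding outer expression is zero and (6) applies.

Both policies empty the queue, so $\int_0^\infty(s-\hat s)=0$. Integrating (8) and using Fubini's theorem, we obtain
$$\int_0^\infty(p-\hat p)\ \ge\ \int_0^\infty\theta\,(s-\hat s)\ =\ \sum_kd_k\int_0^{T_k}(z_k^v-z_k^s)\ \ge\ \sum_kd_k\int_0^\infty(\hat Y_k-Y_k).$$
The last step uses (2) and the fact that $\hat Y_k$ equals $z_k^v$ before $T_k$ and zero afterwards. By (1), $J(\mathbf u)\ge J(\hat{\mathbf u})$.

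If the two costs are equal, then (8) is an equality almost everywhere. Since $m(\theta)<0$ on $[0,T_N)$, this forces $T\ge T_N$, and then $s=v$ almost everywhere on $[0,T_N]$. Hence $T=T_N$, the two energies agree, and $Y_k\ge\hat Y_k$ by (2). Equality of the costs now gives $\mathbf y=\hat{\mathbf y}$. The optimal policy is therefore unique, and so are the first zeros $T_k$ of its partial workloads. ∎

Explicitly, with $T_0=0$ and $\theta(T_N)=\theta_*$, class $k$ is drained during $(T_{k-1},T_k)$ at rate
$$u_k(t)=\min\Bigg\{C,\ \Big(\frac{\theta(T_k)+\tilde c_k\,(T_k-t)}{\kappa\gamma}\Big)^{\frac1{\gamma-1}}\Bigg\}-\sum_{i<k}\rho_i . \tag{9}$$
The total speed tends to $s_*$ as the queue empties.

**Remark 2.** Apart from the capacity bound, (9) differs from equation (33) of [4] by the term $\sum_{i<k}\rho_i$. This term is needed because the stationarity condition (25) of [4] determines the total speed, part of which serves the empty classes. For example, take $N=\gamma=2$, $\rho_1=\rho_2=1$ and $C=\infty$. The final rate of class 2 is $s_*-\rho_1=3$, whereas Proposition III.2 of [4] gives $2+\sqrt5$. The priority theorem is not affected.

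## IV. CONCLUSION

For a single link with constant arrival rates and linear holding costs, the $c\mu$ theorem of [4] follows from summation by parts and a decreasing rearrangement of the speed, whatever the non-negative Borel power function. For power-law energy, one pointwise inequality then identifies the unique optimal policy, extending to several classes the kind of explicit fluid solution known for a single class [8]. The argument relies on a single shared speed and on deterministic arrivals. It does not address bandwidth-sharing networks or the stochastic speed-scaling problem studied, for one class, in [3].
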